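# The Multiple-Choice Prophet Inequality Has Semi-Bandit Regret $\widetilde\Theta(\sqrt T+k)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-choice prophet inequality, $n$ independent rewards in $[0,1]$ arrive in a fixed order, and at most $k$ may be accepted. Hu and Ghuge (2026) learn the optimal online policy from semi-bandit feedback with regret $\widetilde O(k\sqrt{nT})$ over $T$ rounds. The factor $k$ is the range of the objective. We ask: *Does the cost of learning really scale with the amount at stake?*

We show that it does not. We give a polynomial-time algorithm with expected regret $\widetilde O(\sqrt T+k)$ for arbitrary, non-identical distributions. This is optimal up to logarithmic factors whenever $n\ge2k$, and a factor $\sqrt{\log k}$ in front of $\sqrt T$ cannot be avoided. We also find a policy within additive error $\varepsilon\le1$ of the optimum from $\widetilde O(k+1/\varepsilon^2)$ samples, although estimating the optimal value to that accuracy takes $\Omega(k/\varepsilon^2)$ samples. The main tool is a relative stability lemma, which compares the estimation errors of two policies without bounding either one.

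**Keywords.** Online Learning, Limited Feedback, Prophet Inequalities, Revenue Management, Sample Complexity

## 1 Introduction

Allocating $k$ identical units to a stream of independent requests is a basic problem in stochastic optimization. It is known as the multiple-choice prophet inequality, and also as single-leg revenue management with unit demands (Lee and Hersh, 1993). For known distributions, dynamic programming gives the optimal policy. Otherwise the policy must be learned, and requests that arrive after the last unit is gone are never seen.

Hu and Ghuge (2026) prove regret $\widetilde O(G\sqrt{nT})$ for every strongly monotone problem with objective range $G$. Applying this to the $k$-choice problem gives $\widetilde O(k\sqrt{nT})$, which is the best bound we know of for general $k$. For $k=1$, Wang (2026) obtains $\widetilde O(\sqrt T)$.

Polynomial growth in $k$ is plausible. Solving $k$ separate single-choice problems costs regret $\Omega(k\sqrt T)$. Moreover, $m$ samples determine the value of a $k$-choice policy only to within about $\sqrt{k/m}$, so an analysis through confidence intervals for policy values stops at $\sqrt{kT}$. This raises our question: *When the $k$ units are interchangeable, must the coefficient of $\sqrt T$ grow polynomially with $k$?*

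The answer is no. Up to logarithmic factors, the capacity costs only an additive $k$, and any learner can be forced to lose $\Omega(k)$ in its first round.

**Organization.** The rest of this section gives the model, results and preliminaries. Section 2 states the relative stability lemma and derives the upper bounds. Section 3 proves the lemma, and Section 4 proves the logarithmic lower bound.

### 1.1 Problem Setup

Independent rewards $X_i\sim D_i$, supported on $[0,1]$, arrive in the order $1,\dots,n$. A policy $\sigma$ irrevocably accepts or rejects each reward on seeing it, and accepts at most $k\le n$ of them.

Let $J_i^\sigma$ be its remaining capacity after item $i$, with $J_0^\sigma=k$. Item $i$ is probed exactly when $J^\sigma_{i-1}\ge1$, and $\pi_i(\sigma)$ is the probability of this event. Let $R(\sigma)$ be the expected sum of accepted rewards, and put
$$\Delta(\sigma):=\max_{\sigma'}R(\sigma')-R(\sigma).$$

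In each of $T\ge2$ rounds, a learner who does not know the $D_i$ selects a policy $\sigma^t$, possibly at random. It runs the policy on fresh rewards and observes only the probed ones. Its regret is $\operatorname{Reg}(T):=\sum_t\Delta(\sigma^t)$. Under *full feedback*, it observes all $n$ rewards. Rewards are not normalized by $k$, and we do not assume $T\ge n$.

### 1.2 Results and Techniques

**Theorem 1.1.** *There is a polynomial-time semi-bandit algorithm such that, for all $D_1,\dots,D_n$,*
$$\mathbb E[\operatorname{Reg}(T)]=O\big(\sqrt T\log^8(2nT)+k\log^6(2nT)\big).$$

Both terms are necessary. The second example below adapts the two-item lower bound of Gatmiry et al. (2024).

**Theorem 1.2 (Regret lower bound).** *If $n\ge2k$, every algorithm has expected regret $\Omega(\sqrt T+k)$ on some instance, even under full feedback.*

*Proof.* Unspecified rewards are zero. Let the first $k$ rewards equal $1/2$, and let the next $k$ be all one or all zero. Suppose the learner accepts $a$ of the first $k$ in round one, in expectation. It loses at least $a/2$ in one instance and $(k-a)/2$ in the other.

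Next, take $k-1$ rewards equal to one, then a reward $1/2$, then a Bernoulli reward of mean $1/2\pm\delta$, where $\delta=1/(8\sqrt T)$. Accepting all of the first $k$ rewards loses $\delta$ under the plus sign. Any other policy loses at least $\delta$ under the minus sign. By Pinsker's inequality, the two laws of the feedback are within total variation distance $1/2$. Hence the two regrets sum to at least $\delta T/2$. ∎

The statistical core of Theorem 1.1 is a guarantee for empirical dynamic programming.

**Theorem 1.3.** *From $m\ge2$ samples of each $D_i$, one can compute a policy with*
$$\mathbb E[\Delta]=O\left(\frac{\log^{13/2}(2nm)}{\sqrt m}+\frac{k\log^5(2nm)}m\right).$$
*The second term can be omitted when $m\ge Ck\log^2(2nm)$, for a universal constant $C$.*

Thus $\widetilde O(k+1/\varepsilon^2)$ samples suffice for error $\varepsilon\le1$. In contrast, $k$ Bernoulli rewards of common mean $1/2\pm2\varepsilon/k$ show that estimating the optimal value takes $\Omega(k/\varepsilon^2)$ samples for small $\varepsilon$.

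The logarithms in Theorem 1.1 cannot all be removed.

**Theorem 1.4.** *For infinitely many $k$, with $n=2k$ and $T$ sufficiently large in terms of $k$, every algorithm has expected regret $\Omega(\sqrt{T\log k})$ on some instance, even under full feedback.*

For the upper bounds, we run the empirical and optimal policies on the same rewards. We first show that, given $\widetilde O(k)$ samples, their remaining capacities stay within a polylogarithmic distance. Most of the estimation error is therefore common to both policies and cancels.

The empirical policy could still exploit the remaining error by moving repeatedly above and below the optimal one. A dual martingale assigns a cost to each such move. Whenever a move is cheap, the curvature of the value function along the optimal execution increases. We bound the total increase, weighted by the standard deviation of the acceptances still to come. This weighting removes the polynomial dependence on $k$.

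Under semi-bandit feedback, we explore by offering the dynamic program a bonus for reaching one target item, which we choose by binary search.

### 1.3 Preliminaries

The letter $C$ denotes universal constants. For a sufficiently large constant $C_0$, put
$$\Lambda:=\log(2nT),\qquad \ell:=C_0\Lambda^2,\qquad \eta:=\frac1{nT},\qquad m_*:=512k\ell .$$

**Smoothing.** The learner replaces each reward $X$ by $(1-\eta)X+\eta U$, where $U$ is an independent uniform variable on $[0,1]$. A policy for either instance can be simulated on the other by randomization, losing at most $k\eta$. Suboptimality therefore changes by at most $2/T$ per round. *We assume from now on, in the upper bounds, that each $D_i$ has density at most $1/\eta$.*

**Threshold tables.** A *profile* is a nonincreasing map $\theta:\mathbb Z\to[0,2]$ that equals $2$ for $j\le0$ and vanishes for large $j$. Inserting $x\in[0,1]$ into this sorted list gives
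$$I_x\theta(j):=\max\{\theta(j),\min\{x,\theta(j-1)\}\}=\theta(j)+(x-\theta(j))^+-(x-\theta(j-1))^+.\tag{1}$$

Given distributions $\widehat D_i$, a target $o\in[n]$ and a bonus $b\in[0,1]$, define a *table* of profiles by
$$\widehat\theta_n(j)=2\cdot\mathbf 1\{j\le0\},\qquad \widehat\theta_{i-1}(j)=\mathbb E_{X\sim\widehat D_i}[I_X\widehat\theta_i(j)]+b\,\mathbf 1\{i=o,\ j=1\}.\tag{2}$$
Its policy $\widehat\sigma$ accepts $X_i$ at capacity $j$ exactly when $X_i>\widehat\theta_i(j)$. For $b=0$, this is the recursion of Derman, Lieberman and Ross (1972).

For a fixed table, define the *estimation error* of a policy $\sigma$ by
$$\mathcal E(\sigma):=\mathbb E\sum_{i=1}^n\xi_i\big(\widehat\theta_i(J^\sigma_{i-1})\big),\qquad \xi_i(u):=\int(x-u)^+\,d(\widehat D_i-D_i)(x).$$
The expectation is over true rewards. On $[0,2]$, each $\xi_i$ is $1$-Lipschitz and satisfies $|\xi_i|\le1$.

**Lemma 1.5.** *The policy $\widehat\sigma$ maximizes $R(\sigma)+b\pi_o(\sigma)+\mathcal E(\sigma)$.*

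*Proof.* Put $V_i(j)=\sum_{l=1}^j\widehat\theta_i(l)$. By (1) and (2),
$$V_{i-1}(j)=V_i(j)+\mathbb E(X_i-\widehat\theta_i(j))^++\xi_i(\widehat\theta_i(j))+b\,\mathbf 1\{i=o,\ j\ge1\}.$$
For a policy at capacity $j$, the first two terms on the right bound the expectation of its reward from item $i$ plus $V_i(J_i^\sigma)$. Equality holds for $\widehat\sigma$. Now telescope. ∎

Let $\theta_i$ be the table of the true distributions with $b=0$. By Lemma 1.5, its policy $\sigma^*$ is optimal. We write $J_i:=J_i^{\sigma^*}$.

### 1.4 Further Related Work

Agarwal et al. (2026) introduced the semi-bandit framework for monotone stochastic optimization. Liu et al. (2025) obtained $\widetilde O(\sqrt{nT})$ regret for the single-choice problem. Zhuo and Nagarajan (2026) also obtain $\widetilde O(G\sqrt{nT})$ under strong monotonicity, and Harada et al. (2026) go beyond monotone problems.

The general sample bound of Guo et al. (2021) gives $\widetilde O(nk^2/\varepsilon^2)$ here. For $k=1$, Jin et al. (2024) prove $O(1/\varepsilon^2)$ at constant confidence. We use their observation that Bellman errors form a martingale in backward time. Bounded-regret results for the multi-secretary problem (Arlotto and Gurvich, 2019) concern a different question, with known distributions and a hindsight benchmark.

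Several other ingredients have precedents:

- Inequality (6) is a discrete entropy inequality in the style of Crandall and Majda (1980).
- Lemma 3.2 is an instance of martingale duality (see Brown et al., 2010).
- Offsetting noise against suboptimality is standard in learning theory (Liang et al., 2015).
- Our epoch invariant resembles that of Simchi-Levi and Xu (2022).

## 2 Learning from Relative Stability

Fix sample sizes $m_1\ge\dots\ge m_n$, a target and a bonus. Let $\widehat D_i$ be the empirical distribution of $m_i$ independent samples from $D_i$. A *block* $B$ is a maximal interval of items with a common sample size $m_B$, and $\pi_B(\sigma)$ is the probability of probing its first item. Call $\sigma$ *adjacent* if $|J_i^\sigma-J_i|\le1$ for all $i$ and all realizations.

**Lemma 2.1 (Relative stability).** *Assume one of the following, where $C_1\ge1$ is a suitable universal constant.*

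*(a) We have $m_n\ge m_*$, and $\beta_B:=C_1\Lambda^{13/2}/\sqrt{m_B}$.*

*(b) There is a single block, $16\ell\le m_B\le m_*$, and $\beta_B:=C_1k\Lambda^5/m_B$.*

*With probability at least $1-e^{-\ell/4}$, the following holds for $\sigma=\widehat\sigma$ and for every adjacent $\sigma$:*
$$|\mathcal E(\sigma)-\mathcal E(\sigma^*)|\le\tfrac14\Delta(\sigma)+\sum_B\beta_B\big(\pi_B(\sigma)+\pi_B(\sigma^*)\big)+\eta.\tag{3}$$

We derive the upper bounds first and prove the lemma in Section 3.

### 2.1 Complete Samples

*Proof of Theorem 1.3.* Take $b=0$ and $m_i=m\le T$. Lemma 1.5 and (3) give
$$\Delta(\widehat\sigma)\le\mathcal E(\widehat\sigma)-\mathcal E(\sigma^*)\le\tfrac14\Delta(\widehat\sigma)+2\beta_B+\eta.$$
On the failure event, and when $m<16\ell$, use $\Delta\le k$. Hence
$$\mathbb E[\Delta(\widehat\sigma)]\le C\big(\Lambda^{13/2}/\sqrt m+k\Lambda^5/m\big),\tag{4}$$
and the second term is not needed if $m\ge m_*$. Set $T=m$. ∎

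### 2.2 The Online Algorithm and Its Analysis

Put $K:=64C_1\Lambda^{15/2}$ and $\gamma_m:=K/\sqrt m$. Let $m_0$ be the least power of two that is at least $\max\{4K^2,m_*\}$.

**Algorithm 1** (halted after $T$ rounds).

*Warm-up.* For $m_0$ rounds, run the empirical policy without a bonus, but decline the $k$th acceptance so that every item is observed. In round one, reject everything.

*Epochs.* For $\varepsilon=1,\frac12,\frac14,\dots$:

1. Let $m_i$ be the largest power of two not exceeding the number of observations of item $i$. Throughout the epoch, form $\widehat D_i$ from its first $m_i$ observations.
2. For every power of two $m\ge m_0$ with $\gamma_m>\varepsilon/2$, run the following search.
   - Start from $(\mathrm{lo},\mathrm{hi})=(0,n+1)$. While $\mathrm{hi}-\mathrm{lo}>1$, *test* the target $o=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$.
   - A test runs the policy with bonus $2\gamma_m$ at $o$ for at most $\lceil16m\gamma_m/\varepsilon\rceil$ rounds. It stops with success once it has probed $o$ in $2m$ rounds.
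   - On success set $\mathrm{lo}=o$. Otherwise set $\mathrm{hi}=o$.
3. Run the policy without a bonus for $\lceil\Lambda K^2/\varepsilon^2\rceil$ rounds.

Only the entries $1\le j\le k$ of each table are needed, so the algorithm runs in polynomial time.

*Proof of Theorem 1.1.* Declining one acceptance loses at most one. By (4), the warm-up has expected regret at most
$$\min\{T,m_0\}+C\big(\Lambda^{13/2}\sqrt T+k\Lambda^6\big)\le C\big(K\sqrt T+k\Lambda^6\big).$$

**The invariant.** Define
$$G_i(\gamma):=\max_\sigma\{\gamma\pi_i(\sigma)-\Delta(\sigma)\}.$$
This lies in $[0,\gamma]$ and is nonincreasing in $i$.

For $\gamma\le1$, the maximum is attained by an adjacent policy. Indeed, by Lemma 1.5 it is attained by the true table $\theta'$ with bonus $\gamma$ at $i$. Insertion is monotone and commutes with shifts, so $\theta_l(j)\le\theta'_l(j)\le\theta_l(j-1)$ for all $l,j$. By induction, this policy always has zero or one more unit than $\sigma^*$.

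Call an epoch *good* if $G_i(\gamma_{m_i})\le\varepsilon$ for every $i$, and (3) holds for every table that the epoch may use. This is determined when the epoch starts.

An epoch with $\varepsilon<1$ starts only if $\varepsilon\ge\frac12K\sqrt{\Lambda/T}$, and the first starts only if $T>4K^2$. In particular, $\eta\le\varepsilon/16$.

Feedback is always a prefix of the items, so the $m_i$ are nonincreasing and form at most $2\Lambda$ blocks. Also $\beta_B=\gamma_{m_B}/(64\Lambda)$. In a good epoch, every policy therefore satisfies $\sum_B\beta_B\pi_B(\sigma)\le(\Delta(\sigma)+\varepsilon)/32$. The right side of (3) is then at most $\frac12\Delta(\sigma)+\varepsilon/8$.

Let $\widehat\sigma$ use bonus $2\gamma$ at $o$. Comparing it, by Lemma 1.5, with the adjacent policy attaining $G_o(\gamma)$ gives
$$2\gamma\pi_o(\widehat\sigma)-\tfrac12\Delta(\widehat\sigma)\ge2G_o(\gamma)-\varepsilon/4.\tag{5}$$

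**All epochs are good with high probability.** Generate the observations of each item from an i.i.d. sequence drawn in advance. There are at most $(n+1)^{2\Lambda}$ possible vectors $(m_i)$, and $O(n\Lambda)$ choices of target and bonus. For large $C_0$, Lemma 2.1(a) holds for all of them with probability at least $1-\eta$.

The bound on $G_i$ is trivial in the first epoch. Consider a good epoch, and suppose $G_i(\gamma_m)>\varepsilon/2$ for an item $i$ and a power of two $m\ge m_0$. Then $\gamma_m>\varepsilon/2$, so the search for $m$ is run.

By (5), each of its tests with $o\le i$ has $\pi_o(\widehat\sigma)\ge3\varepsilon/(8\gamma_m)$. By a Chernoff bound, such a test fails with probability at most $e^{-m}$. If none fails, the search ends with $\mathrm{lo}\ge i$, and item $i$ has been observed at least $2m$ times. Thus $m_i\ne m$ in the next epoch, which proves the bound on $G_i$ for that epoch.

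Hence all epochs are good with probability at least $1-\eta-Te^{-m_0}\ge1-2\eta$. The complementary event contributes at most $2\eta kT\le2$ to the regret.

**Regret in a good epoch.** By (5), $\Delta(\widehat\sigma)\le4\gamma\pi_o(\widehat\sigma)+\varepsilon/2$. A test probes its target at most $2m$ times, so its expected regret is $O(m\gamma_m)=O(K\sqrt m)$. Each search has $O(\Lambda)$ tests, and $m<4K^2/\varepsilon^2$. Step 2 therefore costs $O(\Lambda K^2/\varepsilon)$. So does Step 3, by (5) with $\gamma=0$.

Summing over $\varepsilon\ge\frac12K\sqrt{\Lambda/T}$ gives $O(K\sqrt{\Lambda T})=O(\Lambda^8\sqrt T)$. The first epoch has no tests and costs $O(\min\{T,\Lambda K^2\})$, which obeys the same bound. ∎

### 2.3 A Limitation of Bernstein Shading

The algorithm of Hu and Ghuge cannot attain this rate. It replaces $N$ observations of the value zero by a Bernoulli distribution of mean $\min\{1,4\lambda/N\}$, where $\lambda\ge1$. For $N=0$ it uses mean one.

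**Proposition 2.2.** *For $n\ge2k$, that algorithm with the dynamic-programming oracle has regret at least $\frac14\min\{kT,n\}$ on some instance.*

*Proof.* Let the first $k$ rewards equal $1/2$ and the rest zero. Consider any of the first $\lfloor n/k\rfloor$ rounds, and let $Z$ be the number of ones among the last $n-k$ shaded rewards. Either $Z=n-k$ surely, or $\mathbb EZ\ge2k$. Since $\operatorname{Var}Z\le\mathbb EZ$, Cantelli's inequality gives $\mathbb P(Z\ge k)>1/2$.

This probability is a lower bound on the thresholds of the first $k$ items at full capacity. The policy rejects all of them and loses $k/2$. ∎

For $T=n$ and $k\le\sqrt n$, this is linear regret, whereas Theorem 1.1 gives $\widetilde O(\sqrt T)$.

## 3 Proof of the Relative Stability Lemma

### 3.1 Localizing the Empirical Thresholds

We first bound the error of a threshold in rank rather than in value. Put
$$\rho:=\lceil10\ell+10k/m_n\rceil,\qquad\tau:=e^{-\ell}.$$

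**Lemma 3.1.** *If $m_n\ge8$, then with probability at least $1-24ne^{-\ell}$, for all $i\in[n]$ and $j\le k+\rho$,*
$$\widehat\theta_i(j+\rho)\le\theta_i(j)+\tau,\qquad\theta_i(j+\rho)\le\widehat\theta_i(j)+\tau.$$

*Proof.* Write $m=m_n$ and $\psi(y)=(y^+)^2$. For profiles $\varphi,\chi$, define
$$\Phi(\varphi,\chi):=\sum_{j,l\in\mathbb Z}2^{j-l}\Big(1-\frac2m\Big)^l\psi(\varphi(j)-\chi(l)),\qquad F_x(j,l):=\psi(\min\{x,\varphi(j)\}-\chi(l)).$$
Terms with $l\le0$ or with large $j$ vanish, so all sums below converge. We claim that
$$\psi(I_x\varphi(j)-I_x\chi(l))\le\psi(\varphi(j)-\chi(l))-F_x(j,l)+F_x(j-1,l-1).\tag{6}$$

If $x\ge\varphi(j)$, the first two terms on the right cancel. The claim then follows from $I_x\varphi(j)=\min\{x,\varphi(j-1)\}$ and $I_x\chi(l)\ge\min\{x,\chi(l-1)\}$.

If $x<\varphi(j)$, put $c=I_x\chi(l)\ge\chi(l)$. Then $F_x(j-1,l-1)=\psi(x-c)$, and (6) becomes
$$\psi(\varphi(j)-c)-\psi(x-c)\le\psi(\varphi(j)-\chi(l))-\psi(x-\chi(l)).$$
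This holds by convexity.

Now form $\varphi'=\mathbb E I_X\varphi$ and $\chi'=\mathbb E I_X\chi$ with $X\sim D_i$, but replace one of the two expectations by an average over $m_i$ samples. We claim that
$$\mathbb E\psi(\varphi'(j)-\chi'(l))\le\mathbb E\psi(I_X\varphi(j)-I_X\chi(l))+\frac1m\mathbb EF_X(j-1,l).\tag{7}$$

If $\varphi'$ is the sampled profile, replace $I_X\varphi(j)$ by $\max\{I_X\varphi(j),\chi(l)\}$. Otherwise, replace $I_X\chi(l)$ by $\min\{I_X\chi(l),\varphi(j-1)\}$. This can only increase the left side of (7), and it leaves the right side unchanged.

In either case, the new variable differs from a constant by at most $(\min\{X,\varphi(j-1)\}-\chi(l))^+$. Its variance is thus at most $\mathbb EF_X(j-1,l)$. Now (7) follows from $\psi(y+z)\le\psi(y)+\psi'(y)z+z^2$ and Jensen's inequality.

Combine (6) and (7), and sum with the weights of $\Phi$. The coefficient of $\mathbb EF_X(j,l)$ is its weight times $-1+(1-2/m)+2/m=0$. Hence $\mathbb E\Phi(\varphi',\chi')\le\Phi(\varphi,\chi)$.

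Initially $\Phi(\theta_n,\theta_n)\le8$. The bonus raises one entry to at most the preceding entry. It therefore at most doubles $\Phi(\widehat\theta,\theta)$, and does not increase $\Phi(\theta,\widehat\theta)$. By Markov's inequality, with the stated probability both quantities are at most $e^\ell$ for every $i$.

For $l\le k+\rho$, the pair $(l+\rho,l)$ has weight at least $(3/2)^\rho e^{-4k/m}\ge e^{3\ell}$. The corresponding difference is therefore at most $e^{-\ell}$. ∎

### 3.2 The Optimal Execution

This subsection involves no samples. Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_i$, and let $A_i:=J_{i-1}-J_i$ indicate that $\sigma^*$ accepts item $i$. Put
$$p_i(r):=\theta_i(J_i+r),\qquad p_i^\circ(r):=I_{X_i}\theta_i(J_{i-1}+r).$$
By (2), $\mathbb E_{i-1}p_i^\circ(r)=p_{i-1}(r)$. An accepted reward exceeds $p_i(1)$, and a rejected reward is at most $p_i(0)$. Hence (1) gives
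$$\begin{aligned}
p_i(r)-p_i^\circ(r)&=A_i\big[(p_i(r)-X_i)^+-(p_i(r+1)-X_i)^+\big]\ge0&&(r\le0),\\
p_i^\circ(r)-p_i(r)&=(1-A_i)\big[(X_i-p_i(r))^+-(X_i-p_i(r-1))^+\big]\ge0&&(r\ge1).
\end{aligned}\tag{8}$$
Thus $p_i(r)$ is a submartingale for $r\le0$ and a supermartingale for $r\ge1$.

**Lemma 3.2 (Cost of disagreement).** *There is a martingale $Y$ with $Y_i\in[p_i^\circ(1),p_i^\circ(0)]$ for $i\ge1$, such that every policy $\sigma$, with acceptance indicators $A_i^\sigma$, satisfies*
$$\Delta(\sigma)\ge\mathbb E\sum_i|X_i-Y_i|\,\mathbf 1\{A_i^\sigma\ne A_i\}.$$

*Proof.* Set $Y_0=p_0(1)$. Write $Y_{i-1}$ as a convex combination of $p_{i-1}(1)$ and $p_{i-1}(0)$, and let $Y_i$ be the same combination of $p_i^\circ(1)$ and $p_i^\circ(0)$. By (8), $Y_i\in[p_i(1),p_i(0)]$, so the construction continues and gives a martingale.

If $A_i=1$, then $Y_i\le p_i^\circ(0)\le X_i$. If $A_i=0$, then $Y_i\ge p_i^\circ(1)\ge X_i$. Therefore
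$$\Delta(\sigma)=\mathbb E\sum_i|X_i-Y_i|\mathbf 1\{A_i^\sigma\ne A_i\}+\mathbb E\sum_i(A_i-A_i^\sigma)Y_i.$$
The last term equals $\mathbb E[(J_n^\sigma-J_n)Y_n]$. It is nonnegative because $Y_n\ge0$, with equality whenever $J_n\ge1$. ∎

Let $L:=2\rho$, and define
$$w_i^+:=p_i(-L)-Y_i,\qquad w_i^-:=Y_i-p_i(L+1),\qquad Q_i:=\sum_{r=0}^L\big(p_i(-r)-p_i(r+1)\big),$$
$$g_i:=A_i(p_i(-L)-X_i)^++(1-A_i)(X_i-p_i(L+1))^+.$$
Here $Q_i$ measures the curvature of the value function at $J_i$. We will see that $g_i$ is its increase at step $i$, apart from a martingale term. By definition,
$$w_i^+\le|X_i-Y_i|+g_i\ \text{ if }A_i=1,\qquad w_i^-\le|X_i-Y_i|+g_i\ \text{ if }A_i=0.\tag{9}$$

We also need a window and a width that are known before $X_i$ arrives:
$$W_i:=[\theta_i(J_{i-1}+L),\theta_i(J_{i-1}-L)],\qquad\bar w_i:=\theta_i(J_{i-1}-L-1)-\theta_i(J_{i-1}+L+1).$$
The length of the window satisfies $|W_i|\le\min\{\bar w_i,\,w_i^++w_i^-\}$.

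Given the past, let $v_i$ be the variance of $A_i$, and let $\nu_i$ be the variance of the projection of $X_i$ onto $W_i$. This projection is within $\min\{g_i,|W_i|\}$ of $\min W_i+A_i|W_i|$. With the convention $0/0=0$, it follows that
$$\nu_i/|W_i|\le2v_i\bar w_i+2\,\mathbb E_{i-1}g_i.\tag{10}$$

The weight that removes the dependence on $k$ is
$$S_i:=\sqrt{1+H_i},\qquad H_i:=\mathbb E_i\sum_{l>i}v_l.$$
Since $v_l\le\mathbb E_{l-1}A_l$, we have $H_i\le k$. Also $S_n=1$.

**Lemma 3.3.** *We have $S_{i-1}\le2S_i$ and $\mathbb E_{i-1}|S_i-S_{i-1}|\le3v_i/S_{i-1}$. Moreover, for every $a<n$,*
$$\Gamma:=\mathbb E_a\sum_{i>a}\frac{v_i\bar w_i}{S_{i-1}}\le CL\sqrt\Lambda.$$

*Proof.* Write $H_i=h_i(J_i)$. With $q=\mathbb P(X_i>\theta_i(j))$,
$$h_{i-1}(j)=q(1-q)+(1-q)h_i(j)+qh_i(j-1).$$
Put $\partial h(j)=h(j)-h(j-1)$ and $q'=\mathbb P(X_i>\theta_i(j-1))\le q$. Subtraction gives
$$|\partial h_{i-1}(j)|\le(q-q')+(1-q)|\partial h_i(j)|+q'|\partial h_i(j-1)|.$$
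By backward induction, $|\partial h_i|\le1$. The first two claims now follow from
$$H_i-H_{i-1}=-v_i-(A_i-\mathbb E_{i-1}A_i)\,\partial h_i(J_{i-1}).$$

By concavity, $\mathbb E_{i-1}\log(1+H_i)\le\log(1+H_{i-1})-v_i/S_{i-1}^2$. Hence
$$\mathbb E_a\sum_{i>a}v_i/S_{i-1}^2\le\log(1+k).$$

Next, $\sum_{r=-L}^{L+1}p_i(r)$ equals $A_i\bar w_i$ plus a quantity determined by the past. Its conditional variance is therefore $v_i\bar w_i^2$. Each summand is a sub- or supermartingale in $[0,2]$. Telescoping its square, or the square of two minus it, bounds the expected sum of its conditional variances by $4$. Thus
$$\mathbb E_a\sum_{i>a}v_i\bar w_i^2\le4(2L+2)^2.$$
Cauchy–Schwarz completes the proof. ∎

For a nonnegative sequence $Z=(Z_i)_{a<i\le n}$, call an interval $I$ a *swing* if $\max_IZ>4\min_IZ$. Let $\operatorname{sw}(Z)$ be $\max Z$ plus the largest value of $\sum_I\max_IZ$ over families of disjoint swings.

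**Lemma 3.4.** *Suppose $Z$ is adapted, $0\le Z_i\le4n$, and $\mathbb E_{i-1}Z_i\ge Z_{i-1}-c_i$ with $c_i\ge0$. Then*
$$\mathbb E_a\operatorname{sw}(Z)\le C\Lambda\Big(1+\mathbb E_aZ_n+\mathbb E_a\sum_{i>a}c_i\Big).$$

*Proof.* Set $Z_a=0$, and let $U_y$ count the upcrossings of $[y,2y]$. We use Doob's argument. The process $(Z_i-y)^+$ satisfies the same drift inequality as $Z$. Its increments during upcrossing attempts sum to at least $yU_y$. Its other increments have total expectation at least $-\mathbb E_a\sum c_i$. Hence $y\,\mathbb E_aU_y\le\mathbb E_aZ_n+\mathbb E_a\sum c_i$.

A swing with maximum in $[2y,4y)$ crosses $[y,2y]$, so there are at most $2U_y$ disjoint ones. Likewise, $\max Z\in[2y,4y)$ implies $U_y\ge1$. Sum over the $O(\Lambda)$ powers of two $y\in[1/n,2n]$. Maxima below $4/n$ contribute at most $8$. ∎

**Lemma 3.5.** *For every $a<n$, with all sums and sequences over $i>a$,*
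$$\mathbb E_a\sum g_i\le CL,\qquad\mathbb E_a\operatorname{sw}(w^\pm)\le C\Lambda,\qquad\mathbb E_a\sum\frac{\nu_i}{|W_i|}\le C(k+L),$$
$$\mathbb E_a\sum S_ig_i\le CL^2\sqrt\Lambda,\qquad\mathbb E_a\operatorname{sw}(Sw^\pm)\le CL\Lambda^{3/2},\qquad\mathbb E_a\sum\frac{\nu_i}{S_i|W_i|}\le CL\sqrt\Lambda.$$

*Proof.* For $Z\in\{w^+,w^-,Q\}$, define $Z_i^\circ$ by replacing $p_i$ with $p_i^\circ$. Then $\mathbb E_{i-1}Z_i^\circ=Z_{i-1}$. By (8), $0\le Z_i^\circ\le Z_i$ and $Q_i-Q_i^\circ=g_i$. The first line of the lemma follows from $Q_n\le2(L+1)$, Lemma 3.4 and (10), respectively.

For the second line, write
$$\mathbb E_{i-1}[S_iZ_i]=S_{i-1}Z_{i-1}+\mathbb E_{i-1}[S_i(Z_i-Z_i^\circ)]+\mathbb E_{i-1}[(S_i-S_{i-1})Z_i^\circ].$$
For $Z=w^\pm$, we have $Z_i^\circ\le\bar w_i$. By Lemma 3.3, the last term is at least $-3v_i\bar w_i/S_{i-1}$. Lemma 3.4 then gives $\mathbb E_a\operatorname{sw}(Sw^\pm)\le C\Lambda(1+\Gamma)$.

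For $Z=Q$, we have $Z_i^\circ\le(L+1)\bar w_i$. Telescoping gives $\mathbb E_a\sum S_ig_i\le(L+1)(2+3\Gamma)$.

Finally, (10) bounds the last expectation in the lemma by $4\Gamma+2\,\mathbb E_a\sum g_i$. ∎

### 3.3 Completing the Proof

*Proof of Lemma 2.1.* We call a realization $(X_1,\dots,X_n)$ of the fresh rewards a *path*. Put $d_i:=J_i^\sigma-J_i$.

**Step 1: The executions stay close.** Assume the event of Lemma 3.1. By the density bound, outside a set of paths of probability $2n\tau/\eta$, we have $|X_i-\theta_i(J_{i-1})|>\tau$ for every $i$.

On such a path, $|d_i|\le\rho$ for $\sigma=\widehat\sigma$. Indeed, at $d_{i-1}=\rho$ the empirical policy accepts whenever $\sigma^*$ does, and at $d_{i-1}=-\rho$ it rejects whenever $\sigma^*$ does. For adjacent policies, $|d_i|\le\rho$ holds by definition.

For $|r|\le\rho$, let $u_i^r$ be the projection of $\widehat\theta_i(J_{i-1}+r)$ onto $W_i$. On the event of Lemma 3.1, projecting moves this threshold by at most $\tau$. Up to an error $2n\tau$, the quantity to be bounded on each path is therefore
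$$\sum_i\big(\xi_i(u_i^{d_{i-1}})-\xi_i(u_i^0)\big).\tag{11}$$

**Step 2: Concentration on a fixed path.** In this step we fix a path and do not condition on any event for the samples. For each *layer* $-\rho<r\le\rho$, put
$$f_i^r(x):=(x-u_i^r)^+-(x-u_i^{r-1})^+,\qquad z_i^r:=\int f_i^r\,d(\widehat D_i-D_i),\qquad\nu_i^r:=\operatorname{Var}_{D_i}(f_i^r).$$
The functions $f_i^r$ are nondecreasing, so their covariances are nonnegative. Their sum is a $1$-Lipschitz function of the projection onto $W_i$. Hence $\sum_r\nu_i^r\le\nu_i$.

Fix a block $B$, and write $m=m_B$. Set $\kappa_i=S_i\sqrt{\ell/m}$ in case (a), and $\kappa_i=1/16$ in case (b). In both cases, $\ell/m\le\kappa_i\le1/16$.

For an interval $I\subseteq B$, put $t=\max_I\kappa_i|W_i|$, which depends only on the path. If $t=0$, every $z_i^r$ on $I$ vanishes. Otherwise, reveal the samples in decreasing order of $i$, so that $f_i^r$ is fixed before the samples of item $i$ are seen. Since $\ell|W_i|/(mt)\le1$, and $e^y\le1+y+y^2$ for $|y|\le1$,
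$$\mathbb E\exp\Big(\pm\frac\ell t\sum_Iz_i^r-\frac{\ell^2}{mt^2}\sum_I\nu_i^r\Big)\le1.$$
Thus, except with probability $2e^{-\ell}$,
$$\Big|\sum_Iz_i^r\Big|\le\max_I\kappa_i|W_i|+\frac\ell m\sum_I\frac{\nu_i^r}{\kappa_i|W_i|}.\tag{12}$$

Take a union bound over intervals and layers, average over paths, and apply Markov's inequality. With probability at least $1-e^{-\ell/2}$ over the samples, all the inequalities (12) hold outside a set of paths of probability $4\rho n^2e^{-\ell/2}$.

Fix samples for which this statement and Lemma 3.1 both hold. They have probability at least $1-e^{-\ell/4}$. On each exceptional path from Step 1 or Step 2, the difference of the two estimation errors is at most $2n$. For large $C_0$, these paths and the projection error contribute at most $\eta$ in expectation.

**Step 3: Charging to disagreements.** Fix a non-exceptional path and a block $B$ with first item $a+1$. Call item $i$ *active* in layer $r$ if $1\le r\le d_{i-1}$ or $d_{i-1}<r\le0$. The contribution of $B$ to (11) is a signed sum of the terms $\sum_Iz_i^r$, where $I$ ranges over the maximal runs of active items in each layer. Apply (12) to each run.

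Let $Z_i^\pm=\kappa_iw_i^\pm$. The first term of (12) is at most $\max_IZ^++\max_IZ^-$. For the first and last runs of a layer, bound it by $\max Z^++\max Z^-$.

For any other run $I=\{s+1,\dots,e\}$, the process $d$ moves between $r-1$ and $r$ at steps $s$ and $e$, in opposite directions. The two policies therefore disagree on both items. Moreover, $\sigma^*$ accepts one of them, say $i^+$, and rejects the other, $i^-$.

The intervals $\bar I=\{s,\dots,e\}$ are disjoint within a layer. For each sign, either $\bar I$ is a swing of $Z^\pm$, or (9) gives
$$\max_{\bar I}Z^\pm\le4Z^\pm_{i^\pm}\le\tfrac14|X_{i^\pm}-Y_{i^\pm}|+4\kappa_{i^\pm}g_{i^\pm}.$$
Each disagreement is charged by at most one run of one layer. Hence the contribution of $B$ has absolute value at most
$$\frac14\sum_{i\in B}|X_i-Y_i|\mathbf 1\{A_i^\sigma\ne A_i\}+\Xi_B\,\mathbf 1\{J_a+J_a^\sigma\ge1\},\tag{13}$$
where
$$\Xi_B:=4\sum_{i\in B}\kappa_ig_i+4\rho\big(\operatorname{sw}(Z^+)+\operatorname{sw}(Z^-)\big)+\frac\ell m\sum_{i\in B}\frac{\nu_i}{\kappa_i|W_i|}.$$
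The last indicator in (13) is justified because the contribution vanishes when both policies enter $B$ with no capacity.

We now apply Lemma 3.5. In case (a), $\rho\le C\Lambda^2$, so
$$\mathbb E_a\Xi_B\le C\rho^2\Lambda^{3/2}\sqrt{\ell/m}\le C_1\Lambda^{13/2}/\sqrt m.$$
In case (b), $\rho\le Ck\ell^2/m$, so
$$\mathbb E_a\Xi_B\le C(\rho\Lambda+k\ell/m)\le C_1k\Lambda^5/m.$$

The last indicator in (13) is determined by $X_1,\dots,X_a$, and its expectation is at most $\pi_B(\sigma)+\pi_B(\sigma^*)$. Taking expectations in (13), summing over blocks and applying Lemma 3.2 proves (3). ∎

## 4 A Logarithmic Factor Is Necessary

We build an instance whose optimal execution meets $\Theta(\log k)$ ties, each resolved by a different unknown parameter.

*Proof of Theorem 1.4.* Here we let profiles equal $1$ for $j\le0$, which does not change their other entries.

**The instance.** Fix a large integer $s$, and let $M=2\lceil20\sqrt s\rceil$. Stages $r=s,\dots,1$ arrive in that order. They are followed by deterministic rewards $1-j/M$ for $0<j<M$, whose profile we call $\chi_0$. Stage $r$ consists of a *menu* of deterministic rewards followed by $4^r$ Bernoulli rewards, or *coins*.

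For fair coins, let $\chi_r$ and $\varphi_r$ be the profiles just before and just after menu $r$. The menu contains one copy of each positive value $\varphi_r(j)$, $j\ge1$. With $B_r\sim\operatorname{Bin}(4^r,1/2)$, this gives
$$\varphi_r(j)=\mathbb E\chi_{r-1}(j-B_r),\qquad\chi_r(j)=\varphi_r(\lceil j/2\rceil).\tag{14}$$
By induction, $\varphi_r$ decreases strictly on $j\ge0$ until it reaches zero.

Put $k_0=M/2$ and $k_r=2k_{r-1}+4^r$. The capacity is $k=k_s=\Theta(4^s)$. There are $2k-2^s$ items, and we append zeros to make $n=2k$. Call $h$ *central* for stage $r$ if $2^{1-r}|h-k_r/2|\le M/4$.

**Sensitivity of the thresholds.** Write $\nabla f(j)=f(j)-f(j+1)$. The derivative of $\varphi_r(h)$ in the common bias of the coins of stage $r$ is $4^r\,\mathbb E\nabla\chi_{r-1}(h-1-B')$, where $B'\sim\operatorname{Bin}(4^r-1,1/2)$.

For $q\ge1$, we have $\nabla\chi_q(j)=\mathbf 1\{j\text{ even}\}\nabla\varphi_q(j/2)$. Unrolling (14), the derivative equals
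$$\frac{2^{r+1}}M\,\mathbb P(0\le Z<M),\qquad Z=2^{1-r}(h-1-B')-\sum_{q<r}2^{1-q}B_q.$$
Here every binomial except the last to arrive is conditioned on a parity determined by the earlier ones. Such conditioning preserves its mean and variance. For central $h$, it follows that $|\mathbb EZ-M/2|\le M/4+1$ and $\operatorname{Var}Z\le s$. By Chebyshev's inequality, the probability above is at least $1/2$.

Let $\delta=1/(40\sqrt T)$. For each $r$ divisible by three, change the bias of the coins of stage $r$ to $1/2+\omega_r\delta2^{-r}$, where the $\omega_r$ are independent uniform signs. Keep the menus fixed, and let $\varphi_r^\omega$ be the resulting profiles. In what follows, $s$ is fixed and $T\to\infty$.

Put $e_r=\max_h|\varphi_r^\omega(h)-\varphi_r(h)|$ and $e_0=0$. For small $\delta$, merging $\varphi_r^\omega$ with the menu places positive perturbations at odd indices and negative ones at even indices. Averaging over fair coins then at least halves their maximum size. Therefore
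$$e_r\le\tfrac12e_{r-1}+\frac{2\delta}M\mathbf 1\{3\mid r\}+O(\delta^2).$$
When $3\mid r$, the inherited term $e_{r-1}/2$ is at most $2\delta/(7M)+O(\delta^2)$. For central $h$ and large $T$, we conclude that
$$\omega_r\big(\varphi_r^\omega(h)-\varphi_r(h)\big)\ge\frac\delta{2M}.\tag{15}$$

**Regret in one round.** All probabilities now include the choice of $\omega$. The instance has finitely many deterministic policies. For small $\delta$, each one that is suboptimal for fair coins loses an amount bounded away from zero. If the learner uses such policies with probability at least $1/20$, its loss in this round exceeds $\sqrt{s/T}$ for large $T$. Assume that it does not.

By Kolmogorov's inequality, with probability at least $0.95$,
$$\Big|\sum_{q>r}2^{1-q}(B_q-4^q/2)\Big|\le M/4-2\qquad\text{for all }0\le r<s,$$
where $B_q$ now counts the ones among the coins of stage $q$. Let $j_r$ be the capacity on entering menu $r$. On this event, induction over the stages shows the following for any policy that is optimal for fair coins:

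- It halves its capacity at each menu, rounding either way.
- It accepts exactly the coins equal to one.
- The quantity $2^{-r}(k_r-j_r)$ is within one of the displayed sum, so $h=\lceil j_r/2\rceil$ is central.

Fix $r<s$ with $3\mid r$. The coins of the preceding stage are fair. Hence, with probability at least $0.4$, the policy is optimal for fair coins, $j_r$ is odd, and $h$ is central. The policy then leaves the menu with $h$ or $h-1$ units. The difference in value between these choices is $\varphi_r^\omega(h)-\varphi_r(h)$. By (15), guessing $\omega_r$ wrongly loses at least $\delta/(2M)$.

By Pinsker's inequality, the laws of the available observations under $\omega_r=\pm1$ are within total variation distance $0.1$. The loss therefore occurs with probability at least $0.15$. The Bellman equation expresses $\Delta$ as the expected sum of the losses of individual decisions, so these losses add over stages.

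Each round thus costs $\Omega(s\delta/M)=\Omega(\sqrt{s/T})$, and $s=\Theta(\log k)$. ∎

## 5 Concluding Remarks

For $n\ge2k$, the minimax regret of the $k$-choice prophet inequality is $\widetilde\Theta(\sqrt T+k)$ under both semi-bandit and full feedback. The range of the objective and the error in estimating the optimal value both overstate the cost of learning by a polynomial factor in $k$.

Two questions remain. First, we have not optimized the logarithms: is the exact rate $\sqrt{T\log(2k)}+k$? Second, the term $k/m$ in Theorem 1.3 suffices for near-optimal regret, but we have not shown it to be tight for a fixed sample size. Can it be replaced by $\sqrt k/m$?
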